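# Hold-Out Selection of Iterated Kernels: Generic Inconsistency and a Sharp Regularization Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semisupervised algorithm of Zhang and Lv squares a kernel repeatedly on $m$ labeled and $n$ unlabeled inputs. It then selects the depth and the ridge parameter on a validation set whose inputs were used in the squaring. We show that this reuse can destroy consistency. Consider least squares regression on the circle with bounded outputs, an equal training and validation split, at least two squarings, and $n/m\to\infty$. For every distribution with an input density and a nonzero regression function, and for a Baire-generic $C^\infty$ kernel, the selected function diverges in measure along a subsequence of sample sizes, with probability tending to one. A generic failure with asymptotic probability at least $1/4$ persists when the regression function is an eigenfunction of the kernel. We also determine when validation is reliable. At depth $k\ge2$ and for $n\ge m^{1+\gamma}$, $\gamma>0$, the clipped validation error estimates the clipped risk uniformly over bounded kernels, distributions and $\lambda\ge\lambda_m$ if and only if $\lambda_m(m+n)^2(m/\log m)^{2^k-2}\to\infty$.

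## 1. Introduction

Unlabeled data can be used to reshape the spectrum of a kernel before a predictor is fitted. Cluster kernels [2] are an early example, and Zhai et al. [3] give a general theory. Zhang and Lv [1] proposed a particularly simple scheme. They square the kernel several times with respect to the empirical input distribution, run ridge regression with each iterate, and choose among the results by validation. For smooth kernels and regular targets they derive a rate of order $m^{-1+\epsilon}$.

That analysis concerns the population iterates and a prescribed ridge parameter. The algorithm uses empirical iterates, which depend on the validation inputs, and searches over all $\lambda\in(0,1)$. Hold-out selection preserves learning rates when the validation set is independent of the candidates [4]. Reusing inputs without their labels is often considered harmless as well [5, p. 246], and here they are a vanishing fraction of all inputs. Moscovich and Rosset [6] showed, however, that unsupervised preprocessing can bias validation and hurt model selection. They studied variance filtering, grouping of categories and rescaling, and explained why no useful bound holds for arbitrary preprocessing.

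In this paper we ask how far the guarantee of [1] extends toward the algorithm itself. We prove that it does not extend to the full search. There are a fixed smooth kernel and a fixed distribution, satisfying all the hypotheses of [1], for which the selected function is inconsistent. Such kernels are in fact generic. We then find the exact order of the smallest ridge parameter at which validation remains reliable in the worst case.

Section 2 recalls the algorithm and Section 3 states the results. Section 4 proves the inconsistency theorem and the upper bound. Section 5 constructs the example that matches this bound, and Section 6 discusses the scope of the results. The proof of a corollary is given in the Appendix.

## 2. The Algorithm

Let $X$ be a compact metric space and $\rho$ a distribution on $X\times[-1,1]$, with marginal $\rho_X$ and regression function $f_\rho$. We observe $m=2l$ independent labeled examples. The first $l$ form the training set $D$ and the others form the validation set $T$. We also observe independent inputs $x_{m+1},\dots,x_M$ from $\rho_X$, where $M=m+n$ and $n=n(m)$.

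Write $\mathcal E(f)=\int(f(x)-y)^2d\rho$, and let $\mathcal E_D,\mathcal E_T$ be its empirical versions. The averages of $fg$ over the two sets are $\langle f,g\rangle_D$ and $\langle f,g\rangle_T$. The function $\pi(f)$ is $f$ clipped to $[-1,1]$.

Starting from a Mercer kernel $K^0=K$, the algorithm of [1] with the least square loss computes

$$K^{k+1}(x,u)=\frac1M\sum_{i=1}^MK^k(x,x_i)K^k(u,x_i),\tag{1}$$

$$f^k_\lambda=\arg\min_{f\in\mathcal H_{K^k}}\big\{\mathcal E_D(f)+\lambda\|f\|_{K^k}^2\big\}.\tag{2}$$

For a fixed maximal depth $N$, it returns a minimizer

$$\hat f\in\arg\min\big\{\mathcal E_T(f^k_\lambda):1\le k\le N,\ 0\le\lambda\le1\big\}.\tag{3}$$

Here $f_0^k=\lim_{\lambda\downarrow0}f^k_\lambda$. We include the endpoints only so that the minimum exists. Any minimizer over $(0,1)$ is also a minimizer in (3).

Throughout, $p=2^k$ and $G=M^{-1}(K(x_i,x_j))_{i,j\le M}$. Induction on $k$ gives

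$$K^k(x,x_j)=\sum_{i=1}^MK(x,x_i)(G^{p-1})_{ij},\qquad K^k(x_i,x_j)=M(G^p)_{ij}.\tag{4}$$

By the representer theorem,

$$f_\lambda^k=\sum_{j\le l}\alpha_jK^k(\cdot,x_j),\qquad \alpha=\big(M(G^p)_{DD}+l\lambda I\big)^{-1}y_D.\tag{5}$$

## 3. Main Results

For the first result, $X=\mathbb R/\mathbb Z$. Let $\mathcal K$ be the set of $C^\infty$ positive semidefinite kernels on $X$, and put

$$\mathcal K_1=\Big\{K\in\mathcal K:\int K(x,u)\,du=1\text{ for all }x\Big\}.$$

Both sets are closed in $C^\infty(X^2)$, so they are Baire spaces. A property is *generic* if it holds on a countable intersection of dense open sets.

**Definition 1.** Put $\Theta(f)=\int(1+|f|)^{-1}d\rho_X$. Let $\mathcal B_m(K,\epsilon)$ be the event that every minimizer in (3) satisfies $\Theta(\hat f)<\epsilon$.

On this event $\rho_X\{|\hat f|\le t\}\le(1+t)\epsilon$ for all $t>0$. For small $\epsilon$, the selected function is therefore very large on nearly all of $X$. Clipping does not help, since

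$$\|\pi(\hat f)-f_\rho\|^2_{L^2_{\rho_X}}\ge\int(1-|f_\rho|)^2d\rho_X-2\epsilon.\tag{6}$$

**Theorem 2.** *Let $X=\mathbb R/\mathbb Z$, $N\ge2$ and $n/m\to\infty$.*

*(i) Suppose that $\rho_X$ has a density and $f_\rho\ne0$ in $L^2_{\rho_X}$. Then, for generic $K\in\mathcal K$,*

$$\limsup_{m\to\infty}\mathbb P\big(\mathcal B_m(K,\epsilon)\big)=1\quad\text{for all }\epsilon>0.$$

*(ii) Suppose that $x$ is uniform and $y\in\{0,1\}$ is a fair coin independent of $x$. Then, for generic $K\in\mathcal K_1$,*

$$\limsup_{m\to\infty}\mathbb P\big(\mathcal B_m(K,\epsilon)\big)\ge\tfrac14\quad\text{for all }\epsilon>0.$$

**Remark 3.** In (ii), $f_\rho=1/2$ is an eigenfunction of the integral operator $L_K$ with eigenvalue one. The source condition of [1] thus holds with every exponent. The population iterates are $C^\infty$, so the covering number assumption of [1] also holds with every exponent [9]. This is the case in which Corollary 7 of [1] gives the rate $m^{-1+\epsilon}$ for the population kernel and a prescribed $\lambda$. By (6), the algorithm (1)–(3) is not even consistent there. The sequence $n(m)$ may grow arbitrarily fast.

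Next we ask how much of the search range must be removed. For $0<\lambda_0\le1$ define

$$\Delta_k(\lambda_0)=\sup_{X,K,\rho}\ \mathbb E\sup_{\lambda_0\le\lambda\le1}\big|\mathcal E(\pi(f^k_\lambda))-\mathcal E_T(\pi(f^k_\lambda))\big|.$$

The outer supremum runs over all compact metric spaces, Mercer kernels with $K(x,x)\le1$, and distributions on $X\times[-1,1]$. Put

$$\lambda^*_k=\frac1{(m+n)^2}\Big(\frac{\log m}m\Big)^{2^k-2}.\tag{7}$$

**Theorem 4.** *(i) For all $k\ge1$ and $n\ge0$,*

$$\Delta_k(\lambda_0)\le C_k\left[\Big(\frac{\log m}m\Big)^{1/2}+\Big(\frac m{M\log m}\Big)^{1/3}+\Big(\frac{\lambda_k^*}{\lambda_0}\Big)^{1/6}\right].$$

*(ii) Let $k\ge2$ and $n\ge m^{1+\gamma}$ for some $\gamma>0$. For any sequence $\lambda_m\in(0,1]$, we have $\Delta_k(\lambda_m)\to0$ if and only if $\lambda_m/\lambda^*_k\to\infty$.*

**Corollary 5.** *Let $K$ be a Mercer kernel such that $f_\rho$ lies in the closure of $\mathcal H_K$ in $L^2_{\rho_X}$. Then $\|\pi(\hat f)-f_\rho\|_{L^2_{\rho_X}}\to0$ in probability after either of the following changes.*

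*(a) At depth $k$, the search is restricted to $[\lambda_{m,k},1]$, where $\lambda_{m,k}\to0$ and $\lambda_{m,k}/\lambda_k^*\to\infty$.*

*(b) The validation inputs are left out of the average in (1).*

The closure condition holds for every kernel in Theorem 2(ii), and for generic kernels in Theorem 2(i); see the Appendix. The failure therefore needs both the reuse of inputs and the unrestricted search.

We now compare these results with earlier work. The closest is [6], where the bias from reusing validation inputs is identified and computed in examples. Theorem 2 exhibits divergence of the selected predictor for one fixed kernel and one fixed distribution. This happens although the reused inputs have vanishing total weight in (1). Theorem 4 gives a necessary and sufficient condition under which the bias disappears uniformly.

For fixed $\lambda$, Zhai et al. [3, Theorem 3] bound the squared distance between the estimators built from empirical and population kernel powers by $O(\lambda^{-2}M^{-1/2})$. That bound is informative when $\lambda\gg M^{-1/4}$. Theorem 4 concerns a different quantity, the validation gap, and shows that it stays small for far smaller $\lambda$. The threshold depends on $M$ through $M^{-2}$ at every depth $k\ge2$. All the remaining powers in (7) are governed by the number of labels.

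## 4. Error Analysis

The examples rest on one computation. A narrow spike added to a kernel acts like a ridge on the training set, an effect used by Haas et al. [7] to obtain benign overfitting. After iteration, the spike acts differently at validation inputs and at new inputs.

**Lemma 6.** *Let $\Phi:X\to\mathbb R^{d}$ and $\nu>0$. Suppose that $A=M^{-1}\sum_{i\le M}\Phi(x_i)\Phi(x_i)^\top$ is invertible and that*

$$K(x_i,x_j)=\Phi(x_i)^\top\Phi(x_j)+M\nu\,\mathbf 1_{i=j}.$$

*For $k\ge1$ and $\lambda\in[0,1]$, put $\lambda'=\lambda+M\nu^p/l$ and $Q=((A+\nu)^p-\nu^p)A^{-1}$. Let $\beta$ minimize*

$$\mathcal E_D(\beta^\top\Phi)+\lambda'\beta^\top Q^{-1}\beta.\tag{8}$$

*Then $f_\lambda^k=\beta^\top\Phi$ at the validation inputs. If instead $x$ satisfies $K(x,x_i)=\Phi(x)^\top\Phi(x_i)$ for all $i$, then*

$$f^k_\lambda(x)=\Phi(x)^\top\big(\beta-\nu A^{-1}\beta+e\big),\qquad\|e\|\le2\nu^2\|A^{-1}\|^2\|\beta\|,\tag{9}$$

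*where $e$ does not depend on $x$.*

*Proof.* Let $F$ have rows $\Phi(x_i)^\top$. Then $G=FF^\top/M+\nu I$, and so $MG^p=FQF^\top+M\nu^pI$. By (5), $\alpha=(F_DQF_D^\top+l\lambda'I)^{-1}y_D$. The vector $QF_D^\top\alpha$ solves the normal equations of (8), so it equals $\beta$. The first claim now follows from (4).

For $x$ as in the second claim, (4) gives $K^k(x,x_j)=\Phi(x)^\top(A+\nu)^{p-1}\Phi(x_j)$. Hence $f_\lambda^k(x)=\Phi(x)^\top r(A)\beta$, where

$$r(t)=\frac{t(t+\nu)^{p-1}}{(t+\nu)^p-\nu^p}=\frac{1-s}{1-s^p},\qquad s=\frac\nu{t+\nu}.$$

We have $0\le r(t)-(1-s)\le s^p\le(\nu/t)^2$ and $0\le\nu/t-s\le(\nu/t)^2$. This proves (9). □

### 4.1. Proof of Theorem 2

Let $\phi_1,\dots,\phi_d,\psi$ be linearly independent real trigonometric polynomials, with $d\ge1$. Put

$$\phi=(\phi_1,\dots,\phi_d)^\top,\qquad V=\operatorname{span}(\phi_i),\qquad S(x,u)=\phi(x)^\top\phi(u).$$

We perturb $S$ by a feature that lives mainly on a few unlabeled inputs, and by a spike. For each large $m$, choose the following.

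- An open arc $Z$ with $\rho_X(Z)=(mn)^{-1/2}\le1/m$.
- A smooth function $\zeta=\zeta_m$ with integral zero that vanishes off $Z$ and is real analytic and nonconstant on $Z$. The derivative of a standard bump will do. Scale it so that $\zeta_m\to0$ in $C^\infty$.
- A number $\delta>0$ so small that all inputs are more than $\delta$ apart with probability at least $1-1/m$, and any $M$ arcs of length $2\delta$ have total $\rho_X$-measure at most $1/m$.
- A smooth positive definite function $\chi$ with $\chi(0)=1$, $\int\chi=0$ and $\chi(t)=0$ for $|t|\ge\delta$. The autocorrelation of a narrow normalized function with integral zero will do.

For $\nu>0$ put $\eta=\nu^{3/2}$, $\Phi=(\phi,\zeta+\eta\psi)$ and

$$K_{m,\nu}(x,u)=\Phi(x)^\top\Phi(u)+M\nu\,\chi(x-u).\tag{10}$$

Let $\mathcal G_m$ be the event that the following hold:

1. The inputs are more than $\delta$ apart.
2. No labeled input lies in $Z$.
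3. The functions $\phi_1,\dots,\phi_d,\psi$ are linearly independent on $D$.
4. The sum $\sum_{i\le M}\zeta(x_i)\phi_1(x_i)$ is nonzero.

Then $\mathbb P(\mathcal G_m)\to1$. Indeed, $m\rho_X(Z)\to0$ and $n\rho_X(Z)\to\infty$. Condition 3 holds almost surely once $l>d$. Condition 4 holds almost surely once some input lies in $Z$, because $\zeta\phi_1$ is analytic and nonconstant there.

Let $A_0$ be the matrix $A$ for $\Phi_0=(\phi,\zeta)$. On $\mathcal G_m$ it is invertible by conditions 2–4. Let $W_k$ be the upper left $d\times d$ block of $A_0^{p-1}$, and set

$$h_{k,\lambda}=b^\top\phi,\qquad b=\arg\min_b\big\{\mathcal E_D(b^\top\phi)+\lambda\,b^\top W_k^{-1}b\big\}.$$

Let $h$ and $h^+$ be the least squares fits on $D$ in $V$ and in $V+\mathbb R\psi$, so that $h_{k,0}=h$. Let $\mathcal A_m\subset\mathcal G_m$ be the event on which

$$\inf_{0<s<1}\mathcal E_T\big(h+s(h^+-h)\big)<\min_{1\le k\le N,\ 0\le\lambda\le1}\mathcal E_T(h_{k,\lambda}).\tag{11}$$

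**Proposition 7.** *For every sample in $\mathcal A_m$ and all sufficiently small $\nu$, every minimizer in (3) for the kernel $K_{m,\nu}$ satisfies $\Theta(\hat f)<3/m$.*

*Proof.* Fix the sample and let $\nu\to0$. Lemma 6 applies, with $A\to A_0$ and $Q\to A_0^{p-1}$. Write $\beta=(b,\theta/\eta)$. At labeled inputs,

$$\beta^\top\Phi=b^\top\phi+\theta\psi.$$

The minimum of (8) is at most $\mathcal E_D(0)\le1$. By condition 3, $(b,\theta)$ is therefore bounded uniformly in $k$, $\lambda$ and $\nu$.

*Step 1: some candidates use $\psi$.* Take $k=2$ and $\lambda=t\eta^2$ with $t>0$ fixed. Then $\lambda'=\eta^2(t+M\nu/l)$. As a quadratic function of $(b,\theta)$, the objective (8) converges to

$$\mathcal E_D(b^\top\phi+\theta\psi)+t\,(A_0^{-3})_{d+1,d+1}\,\theta^2.$$

This limit is strictly convex. Its minimizer gives the function $h+s(h^+-h)$, where $s$ ranges over $(0,1)$ as $t$ ranges over $(0,\infty)$. So the limit superior of the minimum in (3) is at most the left side of (11).

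*Step 2: the selected candidate uses $\psi$.* Take any sequence $\nu\to0$ and any corresponding minimizers. Pass to a subsequence on which $k$ is fixed, $\lambda\to\lambda_\infty$ and $(b,\theta)\to(b_\infty,\theta_\infty)$.

Suppose that $\lambda_\infty>0$. Then $\beta$ converges to the minimizer of $\mathcal E_D(\beta^\top\Phi_0)+\lambda_\infty\beta^\top A_0^{1-p}\beta$. Its last coordinate does not enter the first term. Minimizing over that coordinate leaves the penalty $\lambda_\infty b^\top W_k^{-1}b$. The validation predictions thus converge to those of $h_{k,\lambda_\infty}$, which contradicts Step 1 and (11).

Hence $\lambda_\infty=0$. Since $\lambda'\beta^\top Q^{-1}\beta\le1$,

$$\|\lambda'Q^{-1}\beta\|\le(\lambda'\|Q^{-1}\|)^{1/2}\to0.$$

The first $d$ normal equations of (8) then give $\langle\phi,\,b_\infty^\top\phi+\theta_\infty\psi-y\rangle_D=0$. If $\theta_\infty=0$, the validation predictions converge to those of $h$, which is again a contradiction. So $\theta_\infty\ne0$.

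*Step 3: divergence at new inputs.* Let $x\notin Z$ be at distance at least $\delta$ from all inputs. The excluded set has measure at most $2/m$. In (9), $\Phi(x)^\top\beta$ is bounded, $\|e\|=O(\nu^{1/2})$, and $\nu^{3/2}\beta\to\theta_\infty e_{d+1}$, where $e_j$ denotes the $j$th coordinate vector. Therefore

$$\nu^{1/2}\hat f(x)\to-\theta_\infty\,\phi(x)^\top b^*,$$

where $b^*$ consists of the first $d$ coordinates of $A_0^{-1}e_{d+1}$. If $b^*=0$, then $e_{d+1}$ would be an eigenvector of $A_0$, contrary to condition 4. So $\phi^\top b^*$ has only finitely many zeros. By dominated convergence, $\limsup\Theta(\hat f)\le2/m$.

Every sequence of minimizers has a subsequence with this property, which proves the proposition. □

**Lemma 8.** *(i) Under the assumptions of Theorem 2(i), if $f_\rho\notin V$, then $\psi$ can be chosen so that $\mathbb P(\mathcal A_m)\to1$.*

*(ii) Under the assumptions of Theorem 2(ii), suppose that $\phi_1=1$, that $\phi_2,\dots,\phi_d$ have integral zero, and that $\psi\perp V$. Then $\liminf\mathbb P(\mathcal A_m)\ge1/4$.*

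*Proof.* (i) Trigonometric polynomials are dense in $L^2_{\rho_X}$. We can therefore choose $\psi$ with $\min_{V+\mathbb R\psi}\mathcal E<\min_V\mathcal E$. By the law of large numbers, $\mathcal E_T(h^+)$ converges to the first minimum and $\min_V\mathcal E_T$ converges to the second. Since $h_{k,\lambda}\in V$, (11) holds with probability tending to one.

(ii) Put $\varepsilon=y-1/2$, $\Sigma=\int\phi\phi^\top$ and $B=\langle\phi,\phi^\top\rangle_D$. Then $\Sigma e_1=e_1$. In probability, $B\to\Sigma$ and $W_k\to\Sigma^{p-1}$, the latter because $\zeta_m\to0$. Also $h=b_0^\top\phi$ with $b_0=e_1/2+O_P(l^{-1/2})$, and

$$h-h_{k,\lambda}=\lambda\,\phi^\top(W_kB+\lambda)^{-1}b_0.$$

The vector $\xi=\sqrt l\,\langle\phi,y-h\rangle_T$ is bounded in probability. By convexity, uniformly in $k\le N$ and $\lambda\in[0,1]$,

$$\mathcal E_T(h_{k,\lambda})-\mathcal E_T(h)\ge2\langle y-h,h-h_{k,\lambda}\rangle_T=\frac\lambda{\sqrt l}\Big(\frac{\xi_1}{1+\lambda}+o_P(1)\Big).$$

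Since $\langle1,y-h\rangle_D=0$, we have $\xi_1=\sqrt l\,(\langle1,\varepsilon\rangle_T-\langle1,\varepsilon\rangle_D)+o_P(1)$. So on $\{\xi_1>0\}$, outside an event of vanishing probability, the right side of (11) equals $\mathcal E_T(h)$.

Let $\tilde\psi$ be $\psi$ minus its least squares fit in $V$ on $D$. The coefficients of that fit are $O_P(l^{-1/2})$, and

$$h^+-h=\tilde\psi\,\frac{\langle\tilde\psi,y\rangle_D}{\langle\tilde\psi,\tilde\psi\rangle_D}.$$

The function $s\mapsto\mathcal E_T(h+s(h^+-h))$ has negative derivative at zero exactly when $\langle\tilde\psi,y\rangle_D$ and $\langle\tilde\psi,y-h\rangle_T$ have a positive product. These two quantities equal $\langle\psi,\varepsilon\rangle_D$ and $\langle\psi,\varepsilon\rangle_T$ up to $O_P(1/l)$.

Because $\psi\perp1$, the variables $\xi_1$, $\sqrt l\langle\psi,\varepsilon\rangle_D$ and $\sqrt l\langle\psi,\varepsilon\rangle_T$ converge jointly to independent nondegenerate centered normal variables. The two sign conditions thus hold together with probability tending to $1/4$. □

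*Proof of Theorem 2.* Let $c=1$ in case (i) and $c=1/4$ in case (ii). Let $P_m(K,\epsilon)$ be the probability that $G$ is invertible and $\mathcal B_m(K,\epsilon)$ occurs. In the relevant space of kernels, define

$$\mathcal U_j=\{K:P_m(K,1/j)>c-1/j\text{ for some }m\ge j\}.$$

It suffices to show that each $\mathcal U_j$ is open and dense.

Fix a sample. Near a kernel with invertible $G$, (4) and (5) show that $f_\lambda^k\in C(X)$ is jointly continuous in $K$ and $\lambda\in[0,1]$. Limits of minimizers are then minimizers, and $\Theta$ is continuous. So the kernels for which $G$ is invertible and $\mathcal B_m(K,\epsilon)$ occurs form an open set. By Fatou's lemma, $P_m(\cdot,\epsilon)$ is lower semicontinuous. Hence $\mathcal U_j$ is open.

Next, the kernels $S$ covered by Lemma 8 are dense. Truncating the Fourier series of $K$ at degree $q$ in both variables preserves positive semidefiniteness, and the truncations converge in $C^\infty$.

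In case (ii), $K-1$ is positive semidefinite and annihilates constants, so the truncations have the required form. Moreover, $K_{m,\nu}\in\mathcal K_1$, because $\zeta$, $\psi$ and $\chi$ have integral zero.

In case (i), add a small constant to make $S$ nonzero. If $f_\rho\in V$, replace $\phi$ by $g\phi$, where $g$ is a trigonometric polynomial of degree $2q+1$ close to $1$. Every nonzero element of $gV$ has degree greater than $q$, so $f_\rho\notin gV$.

Fix such an $S$. The kernel (10) has $G\succeq\nu I$ on $\mathcal G_m$. By Proposition 7 and Fatou's lemma, we can choose $\nu_m$ so small that $K_{m,\nu_m}\to S$ and

$$P_m(K_{m,\nu_m},3/m)\ge\mathbb P(\mathcal A_m)-1/m.$$

By Lemma 8, these kernels lie in $\mathcal U_j$ for large $m$. Hence $\mathcal U_j$ is dense. □

### 4.2. Proof of Theorem 4(i)

We use two standard results, with absolute constants $c,C>0$.

**Lemma 9.** *(a) [10, 11] Let $Y_1,\dots,Y_q$, $q\ge3$, be independent copies of a vector $Y$ in a separable Hilbert space. Suppose that $\|Y\|^2\le b$ and $\|\mathbb E\,Y\otimes Y\|\le1$. Then*

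$$\mathbb P\Big(\Big\|\frac1q\sum_iY_i\otimes Y_i-\mathbb E\,Y\otimes Y\Big\|>\frac12\Big)\le4q^2e^{-cq/b}.$$

*(b) [12, Theorem 2.6.7 and Corollary 2.2.8] Let a class of functions have pseudodimension at most $J$, where $J\ge1$. On any $q$ examples, the Rademacher average of the losses $(\pi(f)(x)-y)^2$ is at most $C\sqrt{J/q}$. The expected uniform deviation of their empirical means has the same order. This holds for independent sampling and, by Hoeffding's comparison theorem [13, 14], for sampling without replacement.*

We may assume that $m$ is large. Give the unlabeled inputs unobserved labels drawn from $\rho(\cdot\mid x)$. Let $O$ be the set of all $M-l\ge M/2$ examples outside $D$.

*Step 1: a norm bound.* On $\mathcal H_K$, let $\Sigma$, $A$ and $B$ be the averages of $K_x\otimes K_x$ over $\rho_X$, over all inputs and over $D$, respectively. Take $a=C\log m/m$ with $C$ large. Apply Lemma 9(a) to $Y=(\Sigma+a)^{-1/2}K_x$, with $q=l$ and with $q=M$. With probability at least $1-1/m$,

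$$A\preceq\tfrac32\Sigma+\tfrac12a\preceq3B+2a.\tag{12}$$

By induction, $K^k(x,u)=\langle K_x,A^{p-1}K_u\rangle_K$. Let $f=f^k_\lambda$ with $\lambda\ge\lambda_0$. Comparison with the zero function in (2) gives $\langle f,Bf\rangle_K\le4$ and $f=A^{(p-1)/2}w$ with $\|w\|_K^2\le1/\lambda_0$. Split the spectrum of $A$ at $4a$. By (12),

$$\langle f,Af\rangle_K\le12+2a\|f\|_K^2\le12+\tfrac12\langle f,Af\rangle_K+\frac{(4a)^p}{2\lambda_0}.$$

The same splitting shows that $f=A^{1/2}g$, where $g=A^{(p-2)/2}w$ satisfies

$$\|g\|_K^2\le\frac{\langle f,Af\rangle_K}{(4a)^2}+\frac{(4a)^{p-2}}{\lambda_0}\le\frac{24}{(4a)^2}+\frac{2(4a)^{p-2}}{\lambda_0}=:R^2.$$

So on the event (12), all these candidates lie in $\mathcal F=\{A^{1/2}g:\|g\|_K\le R\}$.

*Step 2: from $\rho$ to $O$.* Let $O'$ be an independent copy of $O$. Let $\bar A$ be $M^{-1}$ times the sum of $K_x\otimes K_x$ over $D$, $O$ and $O'$. Since $A\preceq\bar A$,

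$$\mathcal F\subset\bar{\mathcal F}=\{\bar A^{1/2}g:\|g\|_K\le R\}.$$

The class $\bar{\mathcal F}$ does not change when examples are exchanged between $O$ and $O'$, so the usual symmetrization applies to it.

The trace of $\bar A$ is at most $2$, so its $(J+1)$st eigenvalue is at most $2/J$. In the seminorm $\langle f,\bar Af\rangle_K^{1/2}$, every member of $\bar{\mathcal F}$ therefore lies within $2R/J$ of the span of the first $J$ eigenfunctions. This span has pseudodimension at most $J$, and the clipped loss is $4$-Lipschitz. Lemma 9(b), with $J=\lceil(R^2M)^{1/3}\rceil$, gives

$$\mathbb E\sup_{f\in\mathcal F}\big|\mathcal E(\pi(f))-\mathcal E_O(\pi(f))\big|\le C\Big(\frac RJ+\sqrt{\frac JM}\Big)\le C'\Big[\Big(\frac RM\Big)^{1/3}+\frac1{\sqrt M}\Big].$$

*Step 3: from $O$ to $T$.* Condition on $D$ and on $O$ as an unordered collection. The family $\{f_\lambda^k\}_\lambda$ is then fixed, and $T$ is a uniform $l$-subset of $O$.

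By (5), $f^k_\lambda(x)$ is a rational function of $\lambda$ of degree at most $l$, without poles in $(0,1]$. Any $q$ points and thresholds thus produce at most $2ql+1$ sign patterns. The pseudodimension of the family is $O(\log l)$, and Lemma 9(b) gives

$$\mathbb E\sup_{0<\lambda\le1}\big|\mathcal E_O(\pi(f_\lambda^k))-\mathcal E_T(\pi(f^k_\lambda))\big|\le C\sqrt{\frac{\log l}l}.$$

The complement of (12) contributes at most $4/m$. Adding the three contributions and substituting the value of $R$ proves Theorem 4(i). □

## 5. An Example at the Threshold

The sufficiency in Theorem 4(ii) follows from part (i). We now prove necessity. The logarithm in (7) arises because cells of probability of order $\log m/m$ can be missed by the training set. We may assume that $\gamma\le1$.

Kashin's theorem [8] provides an absolute $c>0$ and, for each $q$, an orthogonal $q\times q$ matrix $U_0$ such that $\|z\|_1+\|U_0z\|_1\ge c\sqrt q\,\|z\|$ for all $z$. For $J=2q$, the symmetric orthogonal matrix $U=\begin{pmatrix}0&U_0^\top\\U_0&0\end{pmatrix}$ then satisfies

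$$\|z\|_1+\|Uz\|_1\ge c'\sqrt J\,\|z\|,\qquad z\in\mathbb R^J.\tag{13}$$

The matrix $\Gamma=(4I+2U)^{-1}$ has eigenvalues $1/6$ and $1/2$.

**The construction.** Choose an even $J$ with $\omega:=1/(2J)\sim\gamma\log l/(2l)$, and put

$$\nu=\frac1{2M},\qquad\bar J_0=J(1-\omega)^l,\qquad\kappa=\sqrt{J/\bar J_0},\qquad\eta=\frac\nu{\sqrt{\omega\bar J_0}}.$$

Then $\bar J_0\to\infty$, $\kappa=l^{\gamma/4+o(1)}$ and $1/\omega\le l$ for large $l$. Consequently

$$l\nu\kappa\to0,\qquad\eta\sqrt J=\frac{\nu\kappa}{\sqrt\omega}=o(\sqrt\omega),\qquad\eta J\to0.\tag{14}$$

Let $X$ consist of disjoint cells $X_0,\dots,X_J$, each made of $M^3$ equally likely points. The cell $X_0$ has probability $1/2$, and every other cell has probability $\omega$. Set $y=1$ on $X_0$ and $y=0$ elsewhere. With $\mathbf 1$ the vector of ones, define

$$\Phi=\Gamma^{1/2}e_j\ \text{ on }X_j\ (j\ge1),\qquad\Phi=\eta\,\Gamma^{1/2}\mathbf 1\ \text{ on }X_0,$$

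$$K(x,u)=\Phi(x)^\top\Phi(u)+\tfrac12\mathbf 1_{x=u}.$$

For large $m$ we have $K(x,x)\le1$.

**Proposition 10.** *Fix $k\ge2$ and $\Lambda>0$, and let $\lambda=\Lambda\nu^2\omega^{p-2}$. There is $c>0$ such that, with probability tending to one,*

$$\mathcal E(\pi(f^k_\lambda))-\mathcal E_T(\pi(f_\lambda^k))\ge c.$$

*Proof.* Constants may depend on $k$, $\gamma$ and $\Lambda$. Call a cell $X_j$, $j\ge1$, *empty* if it contains no training input. The number $J_0$ of empty cells has mean $\bar J_0$ and variance at most $\bar J_0$. By the Chebyshev and Chernoff bounds, the following hold with probability tending to one:

- All inputs are distinct, and $J_0=(1+o(1))\bar J_0=o(J)$.
- Uniformly in $j\ge1$, the cell $X_j$ contains $(1+o(1))M\omega$ inputs and at most $Cl\omega$ validation inputs.
- The cell $X_0$ contains a fraction $1/2+o(1)$ of each of $D$ and $T$.

We work on this event. By (14), $A=\omega\,\Gamma^{1/2}(I+o(1))\Gamma^{1/2}$ in operator norm, so Lemma 6 applies. Since $p\ge4$,

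$$\frac{\lambda'}\lambda=1+\frac M{\Lambda l}\Big(\frac\nu\omega\Big)^{p-2}=1+O(l/M).$$

*Step 1: the fitted values.* Put $v=\Gamma^{1/2}\beta$ and $s=\eta\mathbf 1^\top v$. The validation predictions are $v_j$ on $X_j$ and $s$ on $X_0$. Let $w_j$ be the fraction of $D$ lying in $X_j$. Then (8) reads

$$\sum_{j\ge1}w_jv_j^2+w_0(s-1)^2+v^\top\Pi v,\qquad\Pi=\lambda'\,\Gamma^{-1/2}Q^{-1}\Gamma^{-1/2}.$$

All eigenvalues of $\Pi$ are of order $\lambda\omega^{1-p}\asymp\nu^2/\omega$.

Consider the vector equal to $t/(\eta J_0)$ on the empty cells and to zero elsewhere. Its objective value is at most $w_0(1-t)^2+Ct^2$, which is at most $w_0-c$ for a small fixed $t$. The minimizer therefore satisfies

$$c'\le s\le2,\qquad\|v\|\le C\sqrt\omega/\nu,\qquad\|\Pi v\|\le C\nu/\sqrt\omega.$$

Write $v=v'+v''$, where $v'$ is the part on the empty cells. The normal equations are

$$w_jv_j=w_0\eta(1-s)-(\Pi v)_j.$$

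On a nonempty cell $w_j\ge1/l$. Hence, by (14),

$$\|v''\|\le l\Big(\eta\sqrt J+\frac{C\nu}{\sqrt\omega}\Big)\le\frac{Cl\nu\kappa}{\sqrt\omega}=o(\sqrt J).\tag{15}$$

In particular $\eta\mathbf 1^\top v''=o(1)$, so $\eta\sqrt{J_0}\,\|v'\|\ge c'-o(1)$. Thus $\|v'\|\asymp\sqrt\omega/\nu$. The vector $z=(\nu/\omega)v'$ is supported on the empty cells and has $\|z\|\asymp\sqrt J$.

*Step 2: the values at new inputs.* The sampled points have total probability at most $M^{-2}$. At all other points, (9) gives the value $\tilde v_j$ on $X_j$ and $\eta\mathbf 1^\top\tilde v$ on $X_0$, where

$$\tilde v=v-\frac\nu\omega(I+o(1))\Gamma^{-1}v+\Gamma^{1/2}e=v'-4z-2Uz+r,\qquad\|r\|=o(\sqrt J).$$

Since $\|\tilde v-v\|=O(\sqrt J)$, the value on $X_0$ is $s+O(\eta J)=s+o(1)$. So $X_0$ contributes the same amount, up to $o(1)$, to the clipped risk and to the clipped validation error.

By (15), the other cells contribute at most $C\omega(J_0+\|v''\|^2)=o(1)$ to the clipped validation error.

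It remains to bound their contribution to the clipped risk from below. We have $\|z\|_1\le\sqrt{J_0}\,\|z\|=o(J)$. By (13), $\|Uz\|_1\ge c_1J$, while $\|Uz\|^2\le CJ$. By the Cauchy–Schwarz inequality, at least $c_2J$ coordinates satisfy $|(Uz)_j|\ge c_1/2$.

Only $o(J)$ of these coordinates belong to empty cells or have $|r_j|>c_1/2$. On the remaining ones $|\tilde v_j|\ge c_1/2$. These cells have total probability bounded away from zero and carry the label $0$, so they contribute a positive constant to the clipped risk. □

Now suppose that $\lambda_m/\lambda_k^*$ does not tend to infinity. Since $\nu^2\omega^{p-2}\asymp\lambda_k^*$, there is a $\Lambda$ with $\lambda_m\le\Lambda\nu^2\omega^{p-2}\le1$ along a subsequence. By Proposition 10, $\Delta_k(\lambda_m)$ stays bounded away from zero on that subsequence. This completes the proof of Theorem 4. □

## 6. Conclusions and Discussions

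The guarantee of [1] cannot be extended to its selection rule under the same hypotheses, for any unlabeled sample size with $n/m\to\infty$. The cause is visible in Lemma 6. A spike affects the validation predictions only through the penalty, but it shifts the predictions at new inputs at first order. A large coefficient, hidden on a few unlabeled inputs, makes that shift large. Consistency is restored by keeping $\lambda$ well above the threshold (7), or by leaving the validation inputs out of the iteration.

The results have limits. Theorem 2 concerns generic kernels and a subsequence of sample sizes. It does not decide the behavior of a given Gaussian or Laplace kernel. The lower bound in Theorem 4 is a worst-case statement about the clipped validation error, and its example varies with the sample size. We have not proved that lower bound for $k=1$ or for $n=m^{1+o(1)}$.

## Appendix

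*Proof of Corollary 5.* In both cases, the clipped validation error and the clipped risk differ by $o_P(1)$, uniformly over the candidates. In case (a) this is Theorem 4(i); dividing $K$ by a constant only rescales $\lambda$ by a constant at each depth. In case (b), $T$ is independent of the candidates, so Lemma 9(b) applies with the pseudodimension bound from Section 4.2. The endpoint $\lambda=0$ follows by continuity.

Clipping does not increase the loss. Hence, for every fixed $\lambda\in(0,1)$,

$$\mathcal E(\pi(\hat f))\le\mathcal E_T(\hat f)+o_P(1)\le\mathcal E_T(f^1_\lambda)+o_P(1).$$

Let $A$ be the covariance operator of the inputs used in (1). The normal equation of (2) gives

$$f_\lambda^1=(AB+\lambda)^{-1}A\,\frac1l\sum_{i\le l}y_iK_{x_i}.$$

By the law of large numbers, this converges in probability in $\mathcal H_K$, and hence uniformly. Its limit, as an element of $L^2_{\rho_X}$, is $L_K^2(L_K^2+\lambda)^{-1}f_\rho$. This tends to $f_\rho$ as $\lambda\to0$, because $f_\rho\in\overline{\mathcal H_K}=(\ker L_K)^\perp$. Thus $\mathcal E(\pi(\hat f))\to\mathcal E(f_\rho)$ in probability. □

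The closure condition is generic in $\mathcal K$. Indeed, the set of kernels with $\|L_Kg-f_\rho\|_{L^2_{\rho_X}}<1/j$ for some $g\in L^2_{\rho_X}$ is open. It is also dense, because adding a small smooth translation-invariant kernel with positive Fourier coefficients makes $L_K$ injective.

## References

[1] C. Zhang and S. Lv, "An efficient kernel learning algorithm for semisupervised regression problems," *Mathematical Problems in Engineering*, Article ID 451947, 2015.

[2] O. Chapelle, J. Weston, and B. Schölkopf, "Cluster kernels for semi-supervised learning," in *Advances in Neural Information Processing Systems*, 2002.

[3] R. Zhai, R. Pukdee, R. Jin, M.-F. Balcan, and P. Ravikumar, "Spectrally transformed kernel regression," in *International Conference on Learning Representations*, 2024, arXiv:2402.00645.

[4] A. Caponnetto and Y. Yao, "Cross-validation based adaptation for regularization operators in learning theory," *Analysis and Applications*, vol. 8, 2010.

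[5] T. Hastie, R. Tibshirani, and J. Friedman, *The Elements of Statistical Learning*, Springer, 2nd edition, 2009.

[6] A. Moscovich and S. Rosset, "On the cross-validation bias due to unsupervised preprocessing," *Journal of the Royal Statistical Society, Series B*, vol. 84, 2022, arXiv:1901.08974.

[7] M. Haas, D. Holzmüller, U. von Luxburg, and I. Steinwart, "Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension," in *Advances in Neural Information Processing Systems*, 2023.

[8] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, vol. 41, 1977.

[9] D.-X. Zhou, "Capacity of reproducing kernel spaces in learning theory," *IEEE Transactions on Information Theory*, vol. 49, 2003.

[10] R. I. Oliveira, "Sums of random Hermitian matrices and an inequality by Rudelson," *Electronic Communications in Probability*, vol. 15, 2010.

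[11] M. Moeller and T. Ullrich, "$L_2$-norm sampling discretization and recovery of functions from RKHS with finite trace," *Sampling Theory, Signal Processing, and Data Analysis*, vol. 19, 2021.

[12] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[13] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, 1963.

[14] D. Gross and V. Nesme, "Note on sampling without replacing from a finite collection of matrices," arXiv:1001.2738, 2010.
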